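# Copy-Optimal Learning of Structured Fermionic States at Every Accuracy and Branch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give polynomial-time learners for two families of non-Gaussian fermionic states under unknown quadratic evolution. For disjoint-branch inputs with reference access, Amidi, Asadian and Moosavian found the minimax expected cost $\Theta((n^2+\log(1/\delta))/f)$ for infidelity $f\le1/n$ and at least three particles per branch. They left larger $f$ and two-particle branches open. We prove the same rate for every $f<1/2$ and all nonempty branches, in the same access model. At constant accuracy the cost falls from order $n^3$ to order $n^2$. For $\delta\ge e^{-n}$, a fixed budget and two rounds of measurements suffice. We also learn the Gaussian orbit of the paired-magic input from an expected $O(n^3\log^3n+(n^2+\log(1/\delta))/f)$ target copies, using single-copy Gaussian readouts and no references. At fixed confidence and $f\le1/(n\log^3n)$, this is optimal even among collective measurements.

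## I. Introduction

A state made by a Gaussian circuit from a simple input on $n$ modes has about $n^2$ parameters. Counting them suggests that $n^2/f$ preparations should determine it to infidelity $f$. An efficient learner must also find the neighbourhood in which such a local count applies, and this first step can cost more than all the others.

The difficulty is visible already for free fermions. Estimating the covariance of a pure Gaussian state one copy at a time gives an $\widetilde O(n^3/f)$ learner [2,3], whereas collective measurements need $\Theta(n^2/f)$ copies [4,5]. Non-Gaussian inputs, such as those of fermion sampling [6], add a hidden block structure. Heo, Shin and Oh [7] recover it from polynomially many copies when the evolution conserves particle number and the blocks have boundedly many particles.

The closest work is that of Amidi, Asadian and Moosavian [1], whose state families and reference model we adopt. They learn the paired orbit from $\Theta(n^6/f)$ fixed-basis quartic signs. With Gaussian readouts of target copies, they report $\widetilde O(n^7/f)$ for blocks with boundedly many particles. With references they reach the rate $n^2/f$, but their starting frame costs order $n^3$ runs, and their structure and verification steps use three particles per branch.

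We remove both restrictions from the reference-assisted theorem. The main tool is an estimator whose variance can be tuned after the measurement has been made. A single batch of $O(n^2)$ records can then be reused at every scale, from a coarse frame down to constant Frobenius error. For the paired orbit, we run a power method whose matrix–vector products are measured directly, and then refine at the optimal rate.

Section II defines the problems and Section III states the results. Sections IV and V describe their limits and the origin of the methods. The proofs are in the appendices.

## II. Setting and access

### A. Setting

*Modes and evolution.* Put $\gamma_{2j-1}=a_j+a_j^\dagger$ and $\gamma_{2j}=i(a_j-a_j^\dagger)$ for $1\le j\le n$. Quadratic evolution, with pairing allowed, produces an even Gaussian circuit $U_R$ satisfying $U_R^\dagger\gamma_pU_R=\sum_qR_{pq}\gamma_q$. The rotation $R\in SO(2n)$ is arbitrary and unknown.

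*Target states.* The target is $|\Psi\rangle=U_R|\Xi\rangle$, where
$$
|\Xi\rangle=|1\rangle_{C_1}\otimes\bigotimes_b\Big(\sum_l c_{bl}|F_{bl}\rangle\Big)\otimes|0\rangle_{C_0}. \tag{1}
$$
The cores $C_0,C_1$ and the nonempty *branches* $F_{bl}$ partition the modes. The ket $|F_{bl}\rangle$ occupies $F_{bl}$ and no other mode of block $b$. Within a block, the branch sizes have a common parity. A *pattern* is an occupation string obtained by choosing one branch from each block. The *paired input* is the known state
$$
|\Omega\rangle=|\omega\rangle^{\otimes B},\qquad |\omega\rangle=\frac{|1100\rangle+|0011\rangle}{\sqrt2},\qquad n=4B .
$$

*Accuracy and computation.* A learner returns a circuit $U_{\hat R}$ and an input $\hat\Xi$ of the form (1). It must achieve $1-|\langle\Psi|U_{\hat R}|\hat\Xi\rangle|^2\le f$ with probability at least $1-\delta$ on every target. We count classical work in real-arithmetic operations, as in [1, Theorem 2].

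### B. Access models

*Target access.* A *Gaussian readout* applies a chosen even Gaussian circuit to one state and measures all occupations. It uses no ancillas. With target access, each run is a Gaussian readout of a fresh copy of $\Psi$.

*Reference access.* As in [1], a run may instead be a Gaussian readout of a *reference* $U_R|x\rangle$ for a chosen $x\in\{0,1\}^n$, or a direct occupation measurement of $\Xi$. Runs of all three kinds count towards the total $N$. Both models allow adaptive choices.

## III. Results

### A. The paired-magic orbit from target copies

**Theorem 1.** *Let $n=4B$ and $0<f,\delta\le1/2$. With target access, the states $U_R|\Omega\rangle$ can be learned with classical work polynomial in $n$, $1/f$ and $\log(1/\delta)$, and with*
$$
\sup_R\mathbb E N=O\Big(n^3\log^3n+\frac{n^2+\log(1/\delta)}f\Big).
$$
*For fixed $\delta$, the same order bounds $N$ on every execution.*

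For $f\le1/4$ and $\delta\le1/8$, arbitrary collective measurements require a budget of $\Omega(n^2/f)$ copies [1, Lemma B.11]. Theorem 1 is therefore optimal for fixed $\delta\le1/8$ and $f\le1/(n\log^3n)$.

### B. Unknown blocks at every accuracy

**Theorem 2.** *Let $n\ge6$, $0<f<1/2$ and $0<\delta\le1/2$. For the family (1) with reference access,*
$$
\inf_{\text{learners}}\ \sup_{\Xi,R}\ \mathbb EN=\Theta\Big(\frac{n^2+\log(1/\delta)}f\Big). \tag{2}
$$
*The constants are universal. The upper bound is attained with classical work polynomial in $n$, $1/f$ and $\log(1/\delta)$.*

*There is also such a learner with the fixed budget*
$$
N=O\Big(\frac{n^2+\log(1/\delta)}f+n\log\frac1\delta\Big), \tag{3}
$$
*which has the order (2) when $\delta\ge e^{-n}$. It makes one nonadaptive round of reference and input runs, followed by one round of target runs.*

*Sufficient runs.* Fock references cannot reveal the *mode phases* $T\in SO(2)^n$. Accordingly, put $\operatorname{dist}(\hat R,R)=\min_T\|\hat R^{\mathsf T}RT-I\|_F$. The central step is the following calibration bound.

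**Proposition 3.** *For $n\ge6$ and $0<\epsilon,\delta\le1/2$, a nonadaptive batch of*
$$O\big((n^2+\log(1/\delta))/\epsilon^2+n\log(1/\delta)\big)$$
*references and polynomial classical work give $\hat R\in SO(2n)$ with $\operatorname{dist}(\hat R,R)\le\epsilon$, with probability at least $1-\delta$.*

*Necessary runs.* The lower bound in (2) follows from two inequalities of [1]. Appendix C.7 checks that they cover the larger range of $f$.

### C. Learning procedures

*Paired-orbit learner (Appendix B).*

1. Apply a measured power method to $O(\log n)$ random skew matrices.
2. Isolate each hidden block in a signed average of the results.
3. Correct all blocks in parallel and orient them.
4. Halve the error repeatedly by interference with small Gaussian rotations, then verify.

*Reference-assisted learner (Appendix C).*

1. Measure random references in Haar-random Gaussian bases.
2. Compute a starting frame. Alternately round and correct it, always with the same records.
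3. Read the branch structure from the affine hull of the input records.
4. Undo the frame on target copies and estimate all amplitudes by a robust mean.

## IV. Scope and interpretation

Theorem 2 extends the minimax statement of [1, Theorem 2] to a larger family and a larger range of $f$, with no extra resource. Theorem 1 uses a richer readout than [1, Theorem 1]. Some such change is necessary, because the $n^6/f$ bound there is optimal for fixed-basis quartic signs.

We do not show that the term $n^3\log^3n$ in Theorem 1 or the last term of (3) is necessary. Devices are ideal, constants are not optimized, and no finite-bit running time is claimed.

## V. Discussion

Gaussian circuits can be learned with Heisenberg scaling by repeated coherent queries [3] or by entangled parallel queries [8]. Reference access permits neither.

Several ingredients are borrowed.

- The uniform readout is the matchgate-shadow measurement [9]. Rubin [10] conjectured its efficiency for tomography of pure Gaussian states.
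- Rounding an estimate before reusing data is Le Cam's discretization device [11], and the description-length argument of adaptive data analysis [12].
- We use the noisy power method [13], Occam's bound [14] and robust mean estimation [15]. Robust statistics was applied to product-state tomography in [16].
- From [1] we take the algebra of the paired block, the plane estimator, the commutator update, the click test, restarts after verification, and the reduction of a branch to one marker particle.

The principal new steps are the tunable estimator of Lemma C.1, its reuse across scales, the affine-hull structure learner, and the measured power method for the paired orbit.

---

[1] E. Amidi, A. Asadian, A. H. Moosavian, *Copy-optimal and fast learning of structured fermionic states under general quadratic evolution*, arXiv:2610.08723, version 3.

[2] L. Bittel, A. A. Mele, J. Eisert, L. Leone, PRX Quantum **6**, 030341 (2025).

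[3] A. Christensen, A. Zhao, *Learning fermionic linear optics with Heisenberg scaling and physical operations*, arXiv:2602.05058.

[4] S. Chen et al., *Optimal tomography of bosonic and fermionic Gaussian states*, arXiv:2607.11847.

[5] *Efficient pretty good measurements*, arXiv:2612.07952.

[6] M. Oszmaniec, N. Dangniam, M. E. S. Morales, Z. Zimborás, PRX Quantum **3**, 020328 (2022).

[7] J. Heo, M. Shin, C. Oh, *Efficient learning of fermionic magic states under free-fermion evolution*, arXiv:2609.39372.

[8] E. He, Z. Li, Y. Yang, *Query-optimal unitary channel tomography in diamond distance with parallel access*, arXiv:2609.38145.

[9] K. Wan, W. J. Huggins, J. Lee, R. Babbush, Commun. Math. Phys. **404**, 629 (2023).

[10] R. Rubin, arXiv:2609.23189, Conjecture 10.3.

[11] A. W. van der Vaart, *Asymptotic Statistics* (Cambridge, 1998), Section 5.7.

[12] C. Dwork et al., *Generalization in adaptive data analysis and holdout reuse*, NeurIPS 2015.

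[13] M. Hardt, E. Price, *The noisy power method*, NeurIPS 2014.

[14] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, Inform. Process. Lett. **24**, 377 (1987).

[15] I. Diakonikolas, D. M. Kane, A. Pensia, *Outlier robust mean estimation with subgaussian rates via stability*, NeurIPS 2020, arXiv:2007.15618.

[16] A. Arulandu, I. Diakonikolas, D. Kane, J. Li, *Agnostic product mixed state tomography via robust statistics*, arXiv:2510.08472.

[17] R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).

[18] E. Dueñez, *Random matrix ensembles associated to compact symmetric spaces*, Commun. Math. Phys. **244**, 29 (2004).

[19] H.-Y. Huang, R. Kueng, J. Preskill, Nature Physics **16**, 1050 (2020).

## Appendix A. Readouts and statistical tools

*Conventions.* The letters $C,c$ denote positive constants independent of $n,f,\delta$ and the target. For matrices, $\|\cdot\|$ is the operator norm.

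The covariance of a state is $\Gamma_{pq}=\frac i2\langle[\gamma_p,\gamma_q]\rangle$. The Fock state $|x\rangle$ has covariance $\Gamma_x=\bigoplus_j\sigma_jJ$, where $\sigma_j=1-2x_j$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For real skew $Y$, put $\mathfrak d(Y)=\frac14\sum_{p,q}Y_{pq}\gamma_p\gamma_q$. Then $U_{e^Y}=e^{\mathfrak d(Y)}$ up to a phase.

Write $A_{\rm o}$ for $A$ with its diagonal $2\times2$ blocks deleted. Then $A_{\rm o}=A-\mathbb E[DAD]$, where $D$ gives each mode an independent random sign. In particular, $\|A_{\rm o}\|\le2\|A\|$.

We use nets, Khintchine's inequality and the scalar and matrix Bernstein inequalities [17]. We also use Wedin's bound: if the $r$th singular value of $A$ exceeds the next by $g$, a perturbation $E$ moves the projector on the top $r$ left singular vectors by $O(\|E\|/g)$.

*Uniform readout.* Pure Gaussian states $|M\rangle$ are labelled by their covariances, the real skew matrices with $M^2=-I$. Let $\mu$ be the $O(2n)$-invariant probability measure on this set. Draw a Haar rotation $O$, apply $U_O^\dagger$, read $y$, and record $M=O\Gamma_yO^{\mathsf T}$.

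On a state $\varrho$, this record has density $2^n\langle M|\varrho|M\rangle$ with respect to $\mu$. Conjugating the record by an orthogonal matrix therefore has the same effect as transforming the state before measurement.

**Lemma A.1 (Linear estimator).** *For any state with covariance $\Gamma$, the matrix $\hat\Gamma=(2n-1)M$ has mean $\Gamma$. For unit $u,v$ and $p\ge1$, the $L^p$ norm of $u^{\mathsf T}\hat\Gamma v$ is at most $C\sqrt{pn}$.*

*Proof.* Under $\mu$, the vector $w=Mv$ is uniform on the unit sphere of $v^\perp$. Condition on $w$ and expand $2^n|M\rangle\langle M|$ in Majorana monomials of an orthonormal basis beginning with $w,v$. Only even monomials occur. Reflecting any other axis preserves the conditional law and negates the coefficient of each monomial containing that axis.

The conditional mean is thus $I+i\gamma(w)\gamma(v)$, where $\gamma(v)=\sum_pv_p\gamma_p$. In the given state, $w$ consequently has density $1+w^{\mathsf T}\Gamma v\le2$ on the sphere. Both claims follow from the moments of the uniform measure. ∎

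**Lemma A.2 (Robust mean [15, Proposition 1.6]).** *Take $N$ independent samples from a law on $\mathbb R^D$ with covariance at most $s^2I$, and replace at most $\beta N$ of them arbitrarily. If $\beta+\log(1/\tau)/N\le c$, a polynomial-time algorithm estimates the mean within*
$$Cs\sqrt{\beta+(D+\log(1/\tau))/N}$$
*with probability at least $1-\tau$.*

**Lemma A.3 (Restarts).** *Suppose that one run of a test rejects a candidate with probability $p$, and that $p\ge2a$ for every unacceptable candidate. Suppose $N_0$ runs produce a candidate having $p\le a$ with probability at least $3/4$. Then an expected $O(N_0+\log(2/\delta)/a)$ runs produce an acceptable candidate with probability at least $1-\delta$.*

*Proof.* Test each candidate $C\log(2/\delta)/a$ times, and accept if the rejection frequency is at most $3a/2$. By Chernoff's bound, each of the two error probabilities is at most $\delta/4$. Stop at the first acceptance or after $\lceil\log_2(2/\delta)\rceil$ attempts. Each attempt ends in acceptance with probability at least $1/2$, so at most two attempts are made on average. False acceptance and exhaustion each have probability at most $\delta/2$. ∎

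## Appendix B. Learning the paired orbit

### B.1. The quartic matrix

Let $\chi$ be the alternating four-form with $\chi_{pqrs}=\langle\Psi|\gamma_p\gamma_q\gamma_r\gamma_s|\Psi\rangle$ for distinct indices. Let $\varphi$ be the corresponding form of $\omega$. Both have absolute value at most one on unit vectors. For skew $A$, put $(QA)_{pq}=\sum_{r<s}\chi_{pqrs}A_{rs}$. Anticommutation gives
$$
\Big\langle\Big(\sum_{p<q}A_{pq}\,i\gamma_p\gamma_q\Big)^2\Big\rangle=\tfrac12\langle A,(I-Q)A\rangle_F. \tag{B1}
$$

We use the following facts from [1, Appendix A.2 and Appendices B.1–B.3].

- **(F1)** The covariance of $\omega$ vanishes. The form $\chi$ is a sum of copies of $\varphi$ on the $B$ rotated blocks. These are orthogonal eight-dimensional subspaces, with projectors $P_b$.
- **(F2)** $Q$ annihilates the entries joining different blocks. On each block it has eigenvalues $-3$ and $1$, with multiplicities $7$ and $21$. The second eigenspace is the Lie algebra of the stabilizer of $\varphi$, which acts on the first as $SO(7)$.
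- **(F3)** As an $8\times56$ matrix, $\varphi$ has all singular values equal to $\sqrt7$.
- **(F4)** Block permutations and blockwise orthogonal maps fixing $\varphi$ generate a group $G_0\subset SO(2n)$ that fixes $\Omega$ up to phase.
- **(F5)** The vector $F(X)$ of quartic expectations in $e^{\mathfrak d(X)}\Omega$ satisfies $\|F(X)-F(0)-LX\|\le8\|X\|_F^2$, where $L=DF(0)$. On the eigenspace $-3$ of the unrotated input, $\|LX\|=4\|X\|_F$.

On one block take $A=\Gamma_{1100}$. The operator in (B1) equals $\pm4$ on the two branches, and $\|A\|_F^2=8$. Hence $A$ lies in the eigenspace $-3$. By (F2), *every element of this eigenspace is a multiple of an orthogonal map of the block.*

**Lemma B.1 (Measured matrix–vector product).** *Fix $\kappa,C_0,r>0$, and let $A$ be a known skew matrix with $\|A\|_F^2\le C_0n$. Then $O(n^3\log n)$ copies yield a skew matrix $QA+E$ such that, with probability at least $1-n^{-r}$,*
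$$\|E\|\le\kappa,\qquad\max_b\|P_bEP_b\|_F\le\kappa^2/\sqrt n .$$

*Proof.* Rotate the modes so that $A=\bigoplus_j\alpha_jJ$. On each copy, choose a uniformly random subset $S$ of the modes. Measure $z_j=i\gamma_{2j-1}\gamma_{2j}$ for $j\in S$, and perform a uniform readout on the other modes. Together these form one Gaussian readout.

Let $\hat\Gamma$ be the estimator of Lemma A.1 on the other modes, extended by zero. Put
$$
h=\sum_{j\in S}\alpha_jz_j,\qquad Z=-4h(\hat\Gamma+\hat\Gamma_{\rm o}).
$$
If $j\in S$ and the modes of $p,q$ lie outside $S$, then $z_j\hat\Gamma_{pq}$ has mean $-\chi_{p,q,2j-1,2j}$. For $j$ distinct from those modes, this event has probability $1/4$ when $p,q$ share a mode and $1/8$ otherwise. For the remaining $j$, the entry of $\chi$ is zero. Thus $\mathbb EZ=QA$.

We have $|h|\le Cn$, and (B1) gives $\mathbb Eh^2\le Cn$. Hence $\|Z\|\le Cn^2$ and $\mathbb E\|Z\|^2\le Cn^3$. Applying Lemma A.1 conditionally on $S$ and the $z_j$ gives $\mathbb E(u^{\mathsf T}Zv)^2\le Cn^2$ for unit $u,v$.

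Average $Cn^3\log n$ independent records. Matrix Bernstein proves the first bound. Scalar Bernstein, applied to the $28B$ entries inside the true blocks, proves the second. ∎

### B.2. Discovering the blocks

**Lemma B.2.** *For any fixed $\kappa'>0$, $O(n^3\log^3n)$ copies and polynomial work give rank-eight projectors with $\|\hat P_b-P_b\|_F\le\kappa'$ for all $b$, after relabelling, with probability at least $0.95$.*

*Proof.* Assume $B\ge2$, since one block needs no search.

*One chain.* Take $\kappa$ small, and choose $t$ with $\sqrt n/\kappa\le2^t<2\sqrt n/\kappa$. Let $G$ be a standard Gaussian vector in the Frobenius space of skew matrices. Let $G'$ and $G''$ be its components in the eigenspaces $-3$ and $1$. Except with probability $n^{-r}$, we have $\|G\|_F\le Cn$ and $\|G'\|_F,\|G''\|_F\le C\sqrt n$.

Start from $A_0=2^{-t}G$ and use Lemma B.1 to form $A_{i+1}=-\frac23QA_i+E_i$. For $1\le i\le t$,
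$$
A_i=2^{i-t}\big(G'+(-\tfrac13)^iG''\big)+\sum_{j=0}^{i-2}(-\tfrac23Q)^{i-1-j}E_j+E_{i-1}.
$$
The middle sum is block diagonal, and each of its blocks has Frobenius norm at most $2^i\kappa^2/\sqrt n\le2\kappa$. By induction, $\|A_i\|_F^2\le C_0n$ throughout, so every call of Lemma B.1 is valid. At the end, $\|A_t-G'\|\le C\kappa$.

*Separating one block.* Run $K=\lceil C\log n\rceil$ independent chains, with results $A^{(k)}$ and Gaussian components $G'_k$. For every $s\in\{\pm1\}^K$, form
$$A(s)=\frac1K\sum_ks_kA^{(k)}.$$
There are polynomially many such matrices. Each is within $C\kappa$ of $G(s)=K^{-1}\sum_ks_kG'_k$ in operator norm.

A block of $G(s)$ with Frobenius norm $a$ has eight singular values equal to $a/\sqrt8$. Accept $s$ if the eighth and ninth singular values of $A(s)$ differ by at least $1/20$. By Wedin's bound, every accepted top-eight projector is within $C\kappa$ of some $P_b$.

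Now fix $b$, and let $s_k$ be the sign of the first of the seven coordinates of $G'_k$ in block $b$. Since $\sqrt{2/\pi}>1/2$, block $b$ of $G(s)$ has norm at least $1/2$, except with probability $e^{-cK}$. Each other block has law $N(0,I_7/K)$, and so has norm at most $1/4$, except with probability $Ce^{-cK}$. The resulting singular gap is at least $1/(4\sqrt8)>1/12$, so $s$ is accepted.

A union bound shows that every block is found. Distinct $P_b$ are at Frobenius distance four, so duplicates can be discarded. The cost is $Kt$ calls of Lemma B.1. ∎

### B.3. Assembling the frame

**Lemma B.3.** *For any fixed small $\rho_0>0$, $O(n^3\log^3n)$ copies and polynomial work give $\hat R\in SO(2n)$ with $\min_{h\in G_0}\|\hat R-Rh\|_F\le\rho_0$, with probability at least $0.9$.*

*Proof.* Start from Lemma B.2, with errors $e_b=\|\hat P_b-P_b\|_F\le\kappa$ for a small constant $\kappa$. Put $\mathcal E=\sum_be_b^2$.

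*Orthogonalization.* Let $Z=[Z_1,\dots,Z_B]$ collect orthonormal bases of the candidate blocks. By principal angles, the true blocks have orthonormal bases $R'_b$ with $\|Z_b-R'_b\|_F\le e_b$. Let $q=[q_1,\dots,q_B]$ be an orthogonal matrix nearest to $Z$, and put $\epsilon_b=\|q_b-R'_b\|_F$. Then
$$\|q-Z\|_F^2\le\mathcal E,\qquad\sum_b\epsilon_b^2\le4\mathcal E .$$
We update only the blocks with $\|q_b-Z_b\|_F\le2\kappa$. They have $\epsilon_b\le3\kappa$. There are at most $\mathcal E/(4\kappa^2)$ other blocks, and together they contribute at most $\mathcal E/4$ to $\mathcal E$.

*Measurements.* In the frame $q$, consider the quartets with at least three axes in one block. Each meets $O(n)$ others, so greedy colouring splits them into $O(n)$ families of disjoint quartets. One Gaussian readout measures a whole family. Thus $O(n^3\log n)$ copies estimate all these expectations within $c\kappa/n$, except with probability $n^{-r}$.

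*Correction.* These data estimate the $2n\times56$ matrix $V_b$ with columns $\chi(u,v,w,\cdot)$, where $u,v,w$ run over triples of columns of $q_b$. By (F1),
$$
\|(I-P_b)\chi(u,v,w,\cdot)\|^2\le\sum_{b'\ne b}\|P_{b'}u\|^2\|P_{b'}v\|^2\|P_{b'}w\|^2\le\epsilon_b^6 .
$$
By (F3), the eighth singular value of $P_bV_b$ is at least $\sqrt7-C\epsilon_b\ge2$.

Replace $\hat P_b$ by the top-eight left singular projector of the estimate of $V_b$. Its error is at most $C\epsilon_b^3+\kappa/(10\sqrt B)\le\kappa$. The new total error satisfies
$$
\mathcal E'\le\mathcal E/4+C\kappa^4\mathcal E+\kappa^2/50\le\mathcal E/2+\kappa^2/50 .
$$
After $O(\log n)$ rounds with fresh copies, $\mathcal E\le\kappa^2$.

*Orientation.* Compute $q$ and measure once more. Write $R'_b=R_bO_b$, where $R_b$ is the matching column block of $R$ and $O_b\in O(8)$. The measured restriction of $\chi$ to $q_b$ is within $C\epsilon_b+\kappa/\sqrt B$ of $\varphi\circ O_b$. Let $\hat O_b$ give the best fit in a $\kappa/\sqrt B$-net of $O(8)$, which has polynomial size.

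The orbit map smoothly embeds the compact quotient of $O(8)$ by the stabilizer of $\varphi$, so its inverse is Lipschitz. Thus $\|\hat O_b-h_bO_b\|_F\le C(\epsilon_b+\kappa/\sqrt B)$ for some stabilizer element $h_b$. The matrix $\hat R=[q_b\hat O_b^{\mathsf T}]_b$ is within $C\kappa$ of $RG_0$, and is proper by (F4). ∎

### B.4. Refinement and verification

**Lemma B.4.** *Suppose $\|\hat R-Rh\|_F\le\rho\le\rho_0$ for some $h\in G_0$, where $\rho_0$ is a small universal constant. Then $O(n^2/(\beta\rho^2))$ copies replace $\rho$ by $\rho/2$, with probability at least $1-\beta$.*

*Proof.* *A second-order bound.* We first show that every skew $Y$ satisfies
$$
\|\mathfrak d(Y)^2\Omega\|\le C\|Y\|_F^2,\qquad \|\mathfrak d(Y)\Omega\|\le C\|Y\|_F. \tag{B2}
$$
Split $\mathfrak d(Y)$ into terms supported on one or two blocks. The term on $b,b'$ has norm at most $Cy_{bb'}$, where $y_{bb'}$ is the Frobenius norm of that part of $Y$.

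A product of four such terms has zero expectation if some block occurs in only one factor. This follows from block parity and (F1). There are boundedly many coincidence patterns for the indices of the other products, and in each pattern every index occurs in at least two factors. Cauchy–Schwarz, applied one index at a time, bounds each pattern by $C(\sum y_{bb'}^2)^2$. This proves the first bound, which implies the second.

Write $e^X=\hat R^{\mathsf T}Rh$ with $\|X\|_F\le2\rho$. Undoing $\hat R$ on a target gives $e^{\mathfrak d(X)}\Omega$. Decompose $X=X_\times+X'+X''$ into its part between blocks and its parts in the eigenspaces $-3$ and $1$ of the unrotated input.

*Inside blocks.* Seventy settings measure all quartets inside blocks. Replacing one axis by an axis of another block never produces such a quartet, so $LX_\times$ does not contribute. Also $LX''=0$. By (F5) and Markov's inequality, $O(n/(\beta\rho^2))$ copies estimate $X'$ within $\rho/16+C\rho^2$, except with probability $\beta/4$.

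*Between blocks.* Let $m_\alpha$ run over $a_j^\dagger a_k$ and $a_j^\dagger a_k^\dagger$, with $j<k$ in different blocks. Then
$$\mathfrak d(X_\times)=\sum_\alpha(\xi_\alpha m_\alpha-\bar\xi_\alpha m_\alpha^\dagger),\qquad\|X_\times\|_F=2\|\xi\|,$$
and every complex vector $\xi$ can occur.

The eight vectors $\sqrt2a_j\omega$ and $\sqrt2a_j^\dagger\omega$ are distinct odd Fock states, up to sign. Let $\Pi_\alpha$ project onto the strings that agree with $m_\alpha\Omega$ on its two odd blocks and are even on all other blocks. These projectors are mutually orthogonal and annihilate $\Omega$. Moreover, $\|\Pi_\alpha\mathfrak d(X)\Omega\|=|\xi_\alpha|/2$.

Before reading the occupations, apply $e^{\mathfrak d(G)}$, where $G$ joins different blocks and has coefficient vector $g$ with $\|g\|\le C\rho$. We have $e^Ge^X=e^Y$ with $\|Y-G-X\|_F\le C\rho^2$. By (B2), the resulting state is within $C\rho^2$ of $\Omega+\mathfrak d(G+X)\Omega$. The probabilities $p_\alpha$ of the events $\Pi_\alpha$ therefore satisfy
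$$
\sum_\alpha\big(2\sqrt{p_\alpha}-|\xi_\alpha+g_\alpha|\big)^2\le C\rho^4 .
$$
Frequencies from $N$ copies have $\mathbb E(\sqrt{\hat p_\alpha}-\sqrt{p_\alpha})^2\le1/N$. Hence $O(n^2/(\beta\rho^2))$ copies estimate the vector $(|\xi_\alpha+g_\alpha|)_\alpha$ within $c\rho+C\rho^2$, except with probability $\beta/4$.

*Recovering the phases.* First take $g=0$, and call the estimate $s$. Then take $g=s$ and $g=is$, obtaining $s'$ and $s''$. Let $\hat\xi_\alpha$ be the projection of
$$
\frac{s_\alpha'^2-2s_\alpha^2}{2s_\alpha}+i\,\frac{s_\alpha''^2-2s_\alpha^2}{2s_\alpha}
$$
onto the disc of radius $s_\alpha$, with $\hat\xi_\alpha=0$ if $s_\alpha=0$.

Let $e_\alpha$ be the largest of the three estimation errors at $\alpha$. If $e_\alpha\le s_\alpha$, expanding the squares gives $|\hat\xi_\alpha-\xi_\alpha|\le Ce_\alpha$. Otherwise $|\hat\xi_\alpha|+|\xi_\alpha|\le3e_\alpha$.

We thus obtain $\hat X$ within $\rho/8+C\rho^2$ of $X_\times+X'$. Since $e^{-X''}\in G_0$, the lemma follows from
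$$
\|\hat Re^{\hat X}-Rhe^{-X''}\|_F=\|e^{\hat X}e^{X''}-e^X\|_F\le\rho/8+C\rho^2\le\rho/2 . \qquad ∎
$$

*Proof of Theorem 1.* Apply Lemma B.3, and then Lemma B.4 until $\rho\le c\sqrt f$. Use $\beta=2^{-j}/20$ in the $j$th round before the last. The refinement costs sum to $O(n^2/f)$. By (B2), the infidelity is at most $f/4$ with probability at least $0.8$.

The stabilizer group of $\omega$ consists of the identity, the block parity and fourteen signed quartics [1, Lemma A.3]. To test a candidate, undo it, measure a random one of the fourteen in each block, and reject if any sign is wrong.

The mean pass operator of a block is $1$ on $\omega$, $3/7$ on the even states orthogonal to it, and $1/2$ on the odd states. The rejection probability therefore lies between half the infidelity and the infidelity. Lemma A.3 with $a=f/4$ completes the proof. For fixed $\delta$, it makes boundedly many attempts. ∎

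## Appendix C. Learning with reference preparations

### C.1. A tunable estimator

Put $m=\lfloor n/2\rfloor$. Let $\Gamma$ be the covariance of a known pure Gaussian state, let $M$ be a uniform record, and let $\ell\ge1$. If $\ell>m/256$, define $A_\ell(\Gamma,M)=\frac{2n-1}2[\Gamma,M]$. Otherwise put
$$
\eta=\Big(\frac{16\ell}m\Big)^2,\qquad K=-\tfrac14(\Gamma+M)^2,\qquad \Theta=\frac\eta4\operatorname{Tr}\big[(I-K)(K+\eta I)^{-1}\big],
$$
$$
A_\ell(\Gamma,M)=\binom n2\frac{\eta}{\max\{\Theta,\ell\}}\ \tfrac12[\Gamma,M]\,(K+\eta I)^{-1}. \tag{C1}
$$

**Lemma C.1.** *Let $M$ be the uniform record of a pure Gaussian state $\psi$ with covariance $\Gamma'$ and the same parity as $|\Gamma\rangle$. Put $g=\|\Gamma'-\Gamma\|_F$, and suppose $g^2\le\ell$. Then, for all real $V$,*
$$
\big\|\mathbb EA_\ell-\tfrac12[\Gamma,\Gamma']\big\|_F\le\frac{Cg(1+g^2)}\ell,\qquad
\mathbb E\langle V,A_\ell\rangle_F^2\le C\ell\,\|V\|_F^2 .
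$$

*Proof.* *Normal form.* Change modes so that $|\Gamma\rangle$ is the vacuum. Then $\psi$ and the outcome are even. Identify the $k$-particle sector with $\Lambda^k=\Lambda^k\mathbb C^n$, and put $e_i=a_{2i-1}^\dagger a_{2i}^\dagger|0\rangle$. Up to phase, an even Gaussian state is $u\phi$, with $u\in U(n)$ and
$$
\phi=\prod_{i=1}^m\big(\sqrt{c_i}+\sqrt{1-c_i}\,a_{2i-1}^\dagger a_{2i}^\dagger\big)|0\rangle .
$$
We use the Weyl integration formula for $SO(2n)/U(n)$ [18]. It says that the invariant law is obtained from a Haar unitary $u$ and an independent $c\in[0,1]^m$ with density proportional to
$$
\prod_{i<j}(c_i-c_j)^4\prod_i(1-c_i)^{2(n-2m)}. \tag{C2}
$$
Relative to this law, the outcome has density $2^{n-1}|\langle\psi,u\phi\rangle|^2$.

For any state, $\frac12[\Gamma,\Gamma']$ is a fixed real-linear image of the pair amplitude $\sum_{j<k}\langle a_ka_j\rangle a_j^\dagger a_k^\dagger|0\rangle\in\Lambda^2$. This map multiplies norms by four [1, Lemma C.4(a)]. The pair amplitude of $u\phi$ is $u\sum_i\sqrt{c_i(1-c_i)}\,e_i$. The matrix $K$ equals $c_i$ on the four axes of pair $i$, and equals $1$ on an unpaired mode.

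Hence $A_\ell$ corresponds to $\binom n2uz$ for a vector $z=\sum_iz_ie_i$ that depends only on $c$. In the case (C1), put
$$
y_i=\frac\eta{c_i+\eta},\qquad\Theta=\sum_i(1-c_i)y_i,\qquad w_i=\frac{(1-c_i)y_i}{\max\{\Theta,\ell\}} .
$$
Then $z_i=w_i\sqrt{c_i/(1-c_i)}$. Since $c_iy_i\le\eta$,
$$
0\le w_i\le\frac1\ell,\qquad\sum_iw_i=\min\Big\{1,\frac\Theta\ell\Big\},\qquad\|z\|^2\le\frac\eta\ell\le\frac{C\ell}{n^2}. \tag{C3}
$$
When $\ell>m/256$, we have $\|z\|^2\le C/n\le C'\ell/n^2$ directly, and the bias is zero by Lemma A.1.

For $S\subseteq\{1,\dots,m\}$, put $\pi_S=\prod_{i\in S}(1-c_i)\prod_{i\notin S}c_i$. A subscript $k$ on $\phi$ or $\psi$ denotes the $k$-particle component. Completeness of the measurement gives, for even $k$,
$$
2^{n-1}\,\mathbb E_c\|\phi_k\|^2=2^{n-1}\,\mathbb E_c\sum_{|S|=k/2}\pi_S=\binom nk. \tag{C4}
$$

*Second moment.* We claim that unit vectors $\zeta,\zeta'\in\Lambda^2$ and $\alpha,\alpha'\in\Lambda^k$ satisfy
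$$
\mathbb E_u|\langle\zeta,u\zeta'\rangle|^2|\langle\alpha,u\alpha'\rangle|^2\le\frac C{n^2\binom nk}. \tag{C5}
$$
By Hodge duality we may assume $k\le n/2$. The case $k=0$ is Schur orthogonality.

For $k\ge1$, Pieri's rule splits $\Lambda^2\otimes\Lambda^k$ into inequivalent irreducibles with column lengths $(k+j,2-j)$, for $j=0,1,2$. The first is absent when $k=1$. Their dimensions $d_j$, divided by $\binom nk$, are
$$
\frac{n(n+1)(k-1)}{2(k+1)},\qquad\frac{(n-k)(n+1)}{k+2},\qquad\frac{(n-k)(n-k-1)}{(k+1)(k+2)} .
$$
Thus $d_j\ge n^2\binom nk/(Ck^j)$ for each component present.

By the content formula, the operator $\sum_{p,q}a_p^\dagger a_q\otimes a_q^\dagger a_p$ has eigenvalues $2$, $2-k$ and $-2k$ on these components. Its expectation in a product vector is the trace of a product of two one-particle density matrices, so it is nonnegative. The weights $p_j$ of $\zeta\otimes\alpha$ in the three components therefore obey
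$$2-kp_1-(2k+2)p_2\ge0.$$
In particular, $p_1,p_2\le2/k$. The same holds for the weights $p_j'$ of $\zeta'\otimes\alpha'$. By Schur orthogonality, the left side of (C5) is $\sum_jp_jp_j'/d_j$. This proves (C5).

Averaging over the scalar phase of $u$ removes cross terms between particle numbers. For a unit $\zeta$, equations (C3)–(C5) now give
$$
\mathbb E\Big|\binom n2\langle\zeta,uz\rangle\Big|^2\le Cn^2\sup_c\|z\|^2\sum_k\|\psi_k\|^2\le C\ell .
$$
This proves the second assertion. It remains to bound the bias of (C1).

*The exact mean.* The map $\zeta\otimes\alpha\mapsto\binom{k+2}2^{-1/2}\zeta\wedge\alpha$ is an equivariant coisometry onto $\Lambda^{k+2}$. No other exterior power occurs in $\Lambda^2\otimes\Lambda^k$. Schur orthogonality gives
$$
\mathbb E_u\langle\zeta,uz\rangle|\langle\psi,u\phi\rangle|^2
=\sum_k\frac{\langle\zeta\wedge\psi_k,\psi_{k+2}\rangle\,\langle\phi_{k+2},z\wedge\phi_k\rangle}{\binom nk\binom{n-k}2}.
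$$
The choice of $z_i$ gives
$$\langle\phi_{k+2},z\wedge\phi_k\rangle=\sum_{|S|=k/2}\pi_S\sum_{i\notin S}w_i .$$
Let $\mathbb P_k$ be the law of $(c,S)$, with $|S|=k/2$, obtained by weighting (C2) with $\pi_S$. Its normalization is (C4). We obtain
$$
\mathbb E\binom n2\langle\zeta,uz\rangle=\sum_k\lambda(k)\langle\zeta\wedge\psi_k,\psi_{k+2}\rangle,\qquad
\lambda(k)=\frac{\binom n2}{\binom{n-k}2}\,\mathbb E_k\sum_{i\notin S}w_i . \tag{C6}
$$
With $\lambda\equiv1$, the right side would be the pair amplitude of $\psi$ tested against $\zeta$.

*The weights usually sum to one.* We show that $\mathbb P_k\{\Theta<\ell\}\le e^{-2\ell}$. Condition on $S$, let $W(c)$ be the resulting density, and put
$$
Y=\sum_iy_i,\qquad v_i=\frac{c_i(1-c_i)}{c_i+\eta}=(1+\eta)(1-y_i)-c_i .
$$
Since $v_i$ vanishes at both endpoints, $\int\sum_i\partial_i(v_ie^{-Y}W)\,dc=0$. The derivatives of the $v_i$ and of the factor $\prod(c_i-c_j)^4$ contribute
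$$
\sum_i\partial_iv_i+4\sum_{i<j}\frac{v_i-v_j}{c_i-c_j}
=\frac{1+\eta}\eta\Big(2Y^2-\sum_iy_i^2\Big)-m(2m-1)\le\frac{4Y^2}\eta-m^2 .
$$
The factors $1-c_i$ in $W$ contribute nonpositive terms. The factors $c_i$ have exponent at most one and contribute at most $Y/\eta$. The factor $e^{-Y}$ contributes $\sum_iv_iy_i^2/\eta\le Y/\eta$. Since $\eta m^2=256\ell^2$,
$$
\mathbb E\big[e^{-Y}(4Y^2+2Y-256\ell^2)\big]\ge0 .
$$
The integrand is at most $-200\ell^2e^{-2\ell}$ for $Y\le2\ell$. It is nonpositive for $Y\le4\ell$, and at most $72\ell^2e^{-4\ell}$ for larger $Y$. Hence $\mathbb P\{Y\le2\ell\}\le e^{-2\ell}$. Finally, $\Theta\ge Y-\eta m\ge Y-\ell$, because $\ell\le m/256$.

*The bias.* By (C3) and the last estimate,
$$|\lambda(k)-1|\le C(1+k)/\ell\qquad(k\le n/2).$$
For larger $k$ we use $|\lambda(k)-1|\le n^2$.

Put $\psi$ in its own normal form, with parameters $c_i'$. Then $g^2=16\sum_i(1-c_i')$. Equation (C6) multiplies its $i$th pair amplitude by $\mathbb E\lambda(N_i)$ and creates no other component. Here $N_i$ is twice a sum of independent Bernoulli variables with means $1-c_j'$, for $j\ne i$.

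We have $\mathbb EN_i\le g^2/8$. Since $g^2\le\ell\le n$, Chernoff's bound gives $\mathbb P\{N_i>n/2\}\le e^{-n/8}$. Therefore $|\mathbb E\lambda(N_i)-1|\le C(1+g^2)/\ell$. Together with $\|\frac12[\Gamma,\Gamma']\|_F\le g$, this proves the first assertion. ∎

### C.2. The starting frame

A *reference record* is a pair $(x,M)$, where $x$ is uniform and $M$ is the uniform record of $U_R|x\rangle$. Let $\mathfrak m$ be the space of skew matrices with $X=X_{\rm o}$. For skew $X$ with $\|X\|<1$, put
$$S(X)=X+(I+X^2)^{1/2}\in SO(2n).$$

**Lemma C.2.** *For fixed small $\kappa>0$, $O(n^2+n\log(1/\delta))$ reference records give $R_0\in SO(2n)$ with the following property, except with probability $\delta/2$. There are a mode phase $T$ and a matrix $X_*\in\mathfrak m$ such that $RT=R_0S(X_*)$ and $\|X_*\|\le\kappa$.*

*Proof.* Let $\kappa'$ be a small multiple of $\kappa$. Let $r_j,r_j'$ be the columns of $R$ for mode $j$. By Lemma A.1,
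$$\mathbb E[\sigma_j\hat\Gamma]=D_j:=r_jr_j'^{\mathsf T}-r_j'r_j^{\mathsf T}.$$
Estimate these means from half the records. The moment bound of Lemma A.1 and a net give $\max_j\|\hat D_j-D_j\|\le\kappa'$, except with probability $\delta/4$.

Let $v_j$ be a top unit right singular vector of $\hat D_j$, and put $v_j'=\hat D_jv_j$. Choose the mode phases of $R$ so that $v_j$ projects onto its plane as $\alpha_jr_j$, with $1-2\kappa'\le\alpha_j\le1$.

From the other half of the records, form independent estimates $\hat D_j'$. Let $Z$ have columns $-\hat D_j'v_j'$ and $-\hat D_j'v_j$ for mode $j$. Their conditional means lie exactly in the plane of $r_j,r_j'$. Hence $\mathbb EZ=R(I+E)$, with $E$ block diagonal and $\|E\|\le C\kappa'$.

For unit $u,w$, the number $u^{\mathsf T}Zw$ is an average of copies of $-u^{\mathsf T}\hat\Gamma h(x)$, where
$$h(x)=\sum_j\sigma_j(w_{2j-1}v_j'+w_{2j}v_j).$$
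Khintchine's inequality bounds the $L^p$ norm of $\|h(x)\|$ by $C\sqrt p$. By Lemma A.1, each summand then has $L^p$ norm at most $Cp\sqrt n$. Bernstein's inequality and a net give $\|Z-\mathbb EZ\|\le\kappa'$, except with probability $\delta/4$.

The polar factor $R_0$ of $Z$ is thus within $C\kappa'$ of $R$ in operator norm, and is proper. A further mode phase of size $O(\kappa')$ makes each diagonal block of $R_0^{\mathsf T}RT$ symmetric, by polar decomposition of that block. Take $X_*$ to be the skew part of $R_0^{\mathsf T}RT$. ∎

### C.3. One batch for all scales

*Proof of Proposition 3.* Condition on the conclusion of Lemma C.2. Take an independent batch of $N=C_2(n^2+\log(1/\delta))/\epsilon^2$ reference records.

For $X\in\mathfrak m$, let $\pi(X)$ be obtained by clipping the singular values at $\kappa$ and then deleting the diagonal blocks. Both steps are Euclidean projections that fix $X_*$. Thus
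$$\|\pi(X)-X_*\|_F\le\|X-X_*\|_F,\qquad\|\pi(X)\|\le2\kappa.$$

*The iteration.* Start with $X=0$ and $\rho=\sqrt n$. While $\rho>\epsilon/2$, do the following.

1. Round the independent entries of $X$ to multiples of $\rho/n$, obtaining $X^\circ$.
2. Put $\hat R=R_0S(\pi(X^\circ))$ and $\ell=C_1(1+\rho^2)$.
3. Apply Lemma A.2 to the $N$ matrices $A_\ell(\Gamma_x,\hat R^{\mathsf T}M\hat R)_{\rm o}$, with $\beta=0$ and $\log(1/\tau)=c_1N\min\{1,\rho^2\}$. Call the result $\hat H$.
4. Replace $X$ by $\pi(X^\circ)+\hat H$, and halve $\rho$.

We show that $\|X-X_*\|_F\le\rho$ is preserved. It holds initially.

*A fixed grid point.* Fix $X^\circ$ with $\|X^\circ-X_*\|_F\le2\rho$, independently of the batch. Put $H=X_*-\pi(X^\circ)$ and $S=\hat R^{\mathsf T}RT$. The power series of the square root gives
$$\|S-I\|\le C\kappa,\qquad\|S-I-H\|_F\le C\kappa\rho.$$
The rotated record $\hat R^{\mathsf T}M\hat R$ is a uniform record of $U_S|x\rangle$. This state has the parity of $|x\rangle$ and covariance $\Gamma'=S\Gamma_xS^{\mathsf T}$. Expanding $S$, we find
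$$
\|\Gamma'-\Gamma_x\|_F\le C\rho,\qquad
\big\|\tfrac12[\Gamma_x,\Gamma']-H-\Gamma_xH\Gamma_x\big\|_F\le C\kappa\rho .
$$
Since $H\in\mathfrak m$, the average of $\Gamma_xH\Gamma_x$ over $x$ vanishes.

For large $C_1$, Lemma C.1 applies. The matrices in step 3 have covariance at most $C\ell I$, and their mean is within $C(\kappa+1/C_1)\rho$ of $H$. Choose $\kappa$ and $C_1$ to make this at most $\rho/4$.

For large $C_2$, we have $\log(1/\tau)\ge2n^2\ge\dim\mathfrak m$. The error in Lemma A.2 is then at most
$$C\sqrt{\ell c_1\min\{1,\rho^2\}}\le C\sqrt{2C_1c_1}\,\rho\le\rho/4,$$
provided $c_1$ was chosen small. Thus $\|\hat H-H\|_F\le\rho/2$, except with probability $\tau$.

*All grid points.* Rounding moves $X$ by at most $\rho$ in Frobenius norm. The invariant therefore places $X^\circ$ within $2\rho$ of $X_*$. The grid has spacing $\rho/n$ in dimension $D=2n(n-1)$. By comparing volumes, the number of its points in this ball is at most
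$$(3n)^D(2\pi e/D)^{D/2}\le e^{Cn^2}.$$
This set does not depend on the batch. We may therefore take a union bound over it and over the scales, with any internal randomness of Lemma A.2 drawn in advance. The failure probability is at most
$$
\sum_\rho\exp\big(Cn^2-c_1N\min\{1,\rho^2\}\big)\le\delta/2 .
$$
Indeed, there are $O(\log n)$ scales above one. Below one, the terms decrease geometrically as $\rho$ increases, and $C_2$ is large.

At termination, return $R_0S(\pi(X))$. Its distance from $R$ is at most $2\rho\le\epsilon$. ∎

### C.4. From the frame to the state

**Lemma C.3.** *If $\operatorname{dist}(\hat R,R)\le\epsilon\le1$, then $U_{\hat R}^\dagger\Psi$ is within $C\epsilon$ of $\tilde\Xi=U_T^\dagger\Xi$ for some mode phase $T$, up to a global phase.*

*Proof.* By [1, Lemma C.1(c),(d)], some $T$ gives $\hat R^{\mathsf T}RT=e^Y$ with $Y=Y_{\rm o}$ and $\|Y\|_F\le2\epsilon$. The state in question is then $e^{\mathfrak d(Y)}\tilde\Xi$. It suffices to bound the variance of $i\mathfrak d(Y)$ in $\tilde\Xi$ by $C\|Y\|_F^2$.

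Treat each core mode as a block. Write $\mathfrak d(Y)=\sum_{b\le b'}h_{bb'}$, with corresponding submatrices $Y_{bb'}$. The vectors $(h_{bb'}-\langle h_{bb'}\rangle)\tilde\Xi$ are mutually orthogonal, by block parity and the product form.

Let $\omega_b$ be the state of block $b$. The Gram matrix of the vectors $\gamma_p\omega_b$ is at most $2I$. Hence $\|h_{bb'}\tilde\Xi\|\le\|Y_{bb'}\|_F$ for $b\ne b'$.

For $h_{bb}$, split $\omega_b$ into its branches of size at least three and its branches of size at most two. Each term of $h_{bb}$ flips exactly two modes. Two long branches differ in at least six modes, so all their images are distinct strings. Their contribution has norm at most $C\|Y_{bb}\|_F$.

For the short branches, write $h_{bb}=h-h^\dagger$ with $h=\sum_kL_ka_k$. Here each $L_k$ is linear in the mode operators, and $\sum_k\|L_k\|^2\le C\|Y_{bb}\|_F^2$. By Cauchy–Schwarz, the compression of $h$ to at most four particles has norm at most $C\|Y_{bb}\|_F$. So does its adjoint. This subspace contains the short branches and their images, which completes the bound. ∎

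### C.5. Input structure

A *layout* is a collection of disjoint groups of modes, each partitioned into *atoms* whose sizes have equal parity. A state *fits* the layout if it is a product over groups of unit vectors $\sum_lc_l|F_l\rangle$, where $F_l$ runs over the atoms of the group, and all other modes are empty. Such a state has the form (1).

**Lemma C.4.** *For small $\epsilon$, $O((n^2+\log(1/\delta))/\epsilon^2)$ input records and polynomial work give a layout with the following property, except with probability $\delta$. For every mode phase $T$, some state fitting the layout has infidelity at most $2\epsilon^2$ with $U_T^\dagger\Xi$.*

*Proof.* *The affine hull.* Let $\mathcal A\subseteq\mathbb R^n$ be the affine hull of the records, and let $V$ be its direction space. At most $2^{n(n+1)}$ affine spaces are spanned by points of $\{0,1\}^n$. By a union bound, except with probability $\delta/2$, a fresh pattern lies in $\mathcal A$ with probability at least $1-\epsilon^2$. Assume this event.

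Define the atoms to be the maximal sets of modes that agree in all records. Call two atoms $F,F'$ equivalent when $\mathbf 1_F-\mathbf 1_{F'}\in V$. Linear algebra computes the equivalence classes.

*Most of the weight lies in a product.* Apply the same relation to the true branches of each block $b$. Let $K_b$ be a class of largest total weight $w(K_b)$.

Draw two independent patterns, and form a hybrid by taking each block from either one at random. The hybrid has the law of a pattern. If the two choices in some block are inequivalent, switching that block changes the coset of $V$. In that case at most half the hybrids lie in $\mathcal A$. Therefore
$$
\epsilon^2\ge\tfrac12\Big(1-\prod_b\sum_Kw(K)^2\Big)\ge\tfrac12\Big(1-\prod_bw(K_b)\Big).
$$
Call a pattern *retained* if its branch in every block $b$ belongs to $K_b$. The retained patterns have total probability at least $1-2\epsilon^2$ and lie in one coset of $V$. That coset must be $\mathcal A$. In particular, retained patterns are constant on atoms.

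*Identifying the classes.* Every vector of $V$ vanishes on the cores and is constant on each branch. Its branch values sum to zero in every block. Hence two distinct equivalent atoms contain no core modes, and they contain equally many branches from each block. Their sizes have equal parity, and no pattern occupies both.

Suppose $|K_b|\ge2$, and let $F,F'$ be distinct members. The vector $\mathbf 1_F-\mathbf 1_{F'}\in V$ is constant on atoms, so $F$ is itself an atom. Any atom equivalent to $F$ consists of one branch of block $b$. Thus $K_b$ is exactly one of the computed classes.

On every other computed class, all retained patterns agree. They either occupy one fixed atom of it or leave it empty.

Take $O(\log(2/\delta))$ fresh records. Except with probability $\delta/2$, a strict majority of them are retained. Let the groups be the classes occupied in a strict majority of these records. The normalized restriction of $U_T^\dagger\Xi$ to the retained patterns fits this layout, and its fidelity is $\prod_bw(K_b)$. ∎

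### C.6. Reading the amplitudes

**Lemma C.5.** *Let $\psi$ be within distance $\epsilon\le c$ of a state $\psi^\circ$ that fits a known layout. Then $O((n^2+\log(1/\delta))/\epsilon^2)$ nonadaptive Gaussian readouts of $\psi$ and polynomial work give a state that fits the layout and has infidelity $O(\epsilon^2)$ with $\psi^\circ$, except with probability $\delta$.*

*Proof.* *The measurement.* Consider a group with $L\ge2$ atoms. As in [1, Lemma C.23], choose one marker mode in each atom, and a second marker if the sizes are even. Pair the remaining modes within each atom. Apply the following gates:

- $\exp\frac\pi4(a_p^\dagger a_q^\dagger-a_qa_p)$ on each pair;
- the passive Fourier transform on the second markers;
- a Haar-random passive unitary $u\in U(L)$ on the first markers.

Then read all modes. Suppose the group is in the state $\sum_lc_l|F_l\rangle$. Exactly one first marker $j$ is found occupied. Let $o$ denote the other outcomes. The amplitude of $(j,o)$ is $\alpha\sum_lu_{jl}\theta_l(o)c_l$, where $|\alpha|$ is constant and the $\theta_l(o)$ are known phases that do not depend on $u$.

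By Haar invariance, the vector $v=(\overline{u_{jl}\theta_l(o)})_l$ has density $L|\langle v,c\rangle|^2$ on the unit sphere. The matrix $Z=(L+1)vv^\dagger-I$ therefore satisfies
$$\mathbb EZ=cc^\dagger,\qquad\operatorname{Var}\operatorname{Tr}(ZH)\le3\|H\|_F^2$$
for Hermitian $H$ [19]. Set $Z=0$ on outcomes not of this form.

Do this independently in all groups, and list the matrices as one real vector of dimension at most $n^2$. For $\psi^\circ$ the groups are independent, so this vector has covariance at most $3I$.

*Passing to $\psi$.* Let $p$ and $p^\circ$ be the outcome densities for $\psi$ and $\psi^\circ$. The triangle inequality for amplitudes gives $\int(\sqrt p-\sqrt{p^\circ})^2\le\epsilon^2$. Put $p_1=\min\{p,4p^\circ\}$ and $\beta=1-\int p_1$. Then
$$
\beta\le4\epsilon^2,\qquad|p_1-p^\circ|\le3\sqrt{p^\circ}\,\big|\sqrt p-\sqrt{p^\circ}\big| .
$$
Under the law $p_1/(1-\beta)$, the vector has covariance at most $CI$. By Cauchy–Schwarz, its mean is within $C\epsilon$ of the mean for $\psi^\circ$.

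A sample from $p$ can be viewed as a sample from this law in which each point is replaced with probability $\beta$. Except with probability $\delta/2$, the replaced fraction is at most $C\epsilon^2$. Lemma A.2 now gives Hermitian estimates with
$$\sum_b\|\hat Z_b-c_bc_b^\dagger\|_F^2\le C\epsilon^2 .$$
Replace each $\hat Z_b$ by the projector on a top eigenvector. This is a nearest rank-one projector, so the error at most doubles. The infidelity of a product is at most the sum of the infidelities of its factors. ∎

### C.7. Proof of Theorem 2

*Fixed budget.* Put $\epsilon=c\sqrt f$, and give each step failure probability $\delta/3$. In the first round, apply Proposition 3 and Lemma C.4. By Lemma C.3, $U_{\hat R}^\dagger\Psi$ is within $C\epsilon$ of a state fitting the layout. In the second round, apply Lemma C.5 to it. The resulting preparation has infidelity at most $C\epsilon^2\le f$, and the total cost is (3).

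*Expected cost.* Only the calibration contributes the last term of (3). We remove it with the click test of [1]: prepare a random reference $U_R|x\rangle$, undo $\hat R$, and reject if the outcome differs from $x$. With $d=\operatorname{dist}(\hat R,R)$, its rejection probability satisfies [1, Lemma C.5]
$$
\frac{d^2}{16+4d^2}\le p\le\frac{d^2}8 .
$$
Run Proposition 3 with accuracy $\epsilon/4$ and failure probability $1/4$, and apply Lemma A.3 with $a=\epsilon^2/128$. This calibrates the frame to accuracy $\epsilon$ at expected cost $O((n^2+\log(1/\delta))/f)$.

*Lower bound.* Let $\bar N$ be the worst-case expected cost of any learner, and put $D=n(n-1)$. Take the vacuum input and a Haar-random $R$. By [1, Lemma C.29], a learner with boundedly many runs and success probability $s$ satisfies
$$
\mathbb EN\ge\frac{q^2}{2Df}\qquad\text{whenever}\qquad q=s\big(D-(D+2)f\big)-2(1-s)\sqrt f\ge0 .
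$$
Stop the given learner before it exceeds $10\bar N$ runs. Markov's inequality leaves $s\ge0.4$. Since $f<1/2$ and $D\ge30$, we have $q\ge0.2D-1.25\ge D/7$. Hence $\bar N\ge D/(98f)$.

For every $f<1/2$, the confidence bound [1, Eq. (9)] gives
$$\bar N\ge\frac{\log(1/\delta)}{-\log(1-f)}-1\ge\frac{\log(1/\delta)}{2f}-1 .$$
Together these two inequalities prove the lower bound in (2). ∎
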